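# A CONVERSE OF THE INVERSE MAPPING THEOREM FOR SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $F$ be a set-valued map with closed graph from $\mathbf R^n$ to a normed space, with $0\in F(0)$. Consider the infinite system $y_i\in f_i(x)+F(x_i)$ in the supremum norm. We prove that it is solvable near the origin with a linear estimate, for every coupling $f$ that vanishes there together with its strict derivative, if and only if $F^{-1}$ has a *graded selection*. This condition is strictly weaker than the existence of a pseudo-Lipschitz selection. When it holds, systems of $N$ weakly coupled inclusions are solved by an iteration whose linear rate does not depend on $N$. When it fails, solving them with a linear estimate to a certain fixed accuracy takes more than $\exp(N^\alpha)$ evaluations of the coupling in the worst case, for some $\alpha>0$ and all large $N$.

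2020 *Mathematics Subject Classification*. Primary 49J53; Secondary 47J07, 47H04, 49K40, 65Y20, 90C31.

*Key words and phrases*. Set-valued map, inverse mapping theorem, Lipschitz selection, strong regularity, query complexity.

---

The subject of this paper is the necessity of the hypotheses in inverse mapping theorems. Dontchev and Hager [9] showed that four Lipschitz properties of $F^{-1}$ survive the addition to $F$ of a function $f$ with zero strict derivative. Each of them guarantees that $y\in f(x)+F(x)$ can be solved near the reference point. Each continues to do so when $F$ acts on every term of a bounded sequence, the discrete analogue of a pointwise constraint in optimal control.

We ask what can be deduced about $F$ from solvability alone. For a single inclusion in finite dimensions no Lipschitz property can be expected, because Brouwer's theorem also produces solutions. For coupled systems in the supremum norm, with $F$ defined on $\mathbf R^n$ and having closed graph, we obtain a complete alternative. Either a successive approximation scheme solves all sufficiently weakly coupled systems, or these systems can encode an arbitrary Lipschitz fixed point problem on a cube. For monotone variational inequalities in $\mathbf R^n$, the first case occurs exactly under strong regularity. For nonmonotone ones it can occur when all four properties of [9] fail.

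We write $B_a(x)$ for a closed ball and put $\operatorname{dist}(x,\emptyset)=\infty$. Let $(X,\rho)$ be a metric space and $(Y,d)$ a linear space with a translation invariant metric. A function $f:X\to Y$ is *strictly stationary* at $x_0$ if, for each $\varepsilon>0$, it is $\varepsilon$-Lipschitz on some neighborhood of $x_0$. A set-valued map $A$ from $Y$ to $X$ is *pseudo-Lipschitz* [1] around $(y_0,x_0)\in\operatorname{graph}A$ with constant $\lambda$ if
$$\operatorname{dist}(x,A(y'))\le\lambda d(y,y')$$
for all $y,y'$ near $y_0$ and all $x\in A(y)$ near $x_0$. The properties considered in [9] are the following, all taken around $(y_0,x_0)$ and with selections passing through this point.

(L1) $A$ has a closed-valued pseudo-Lipschitz selection.

(L2) $A$ is locally closed-valued and pseudo-Lipschitz.

(L3) $A$ has a single-valued Lipschitz selection.

(L4) $A$ is locally single-valued and Lipschitz.

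The weakest of these is (L1). The stability of (L2) goes back to Lyusternik, Graves [15], and Milyutin (see [8, 17]), and that of (L4) to Robinson [22].

Known converse statements concern estimates that hold throughout a neighborhood. This is so for [9, Corollary 6], for Lawson's converse of the inverse function theorem [19], and for the radius theorem of Dontchev, Lewis, and Rockafellar [10]. Converses of the contraction principle [5, 7] are allowed to change the metric. Solvability with an estimate at the reference point only is called semiregularity [6]. Sufficient conditions for its stability come from metric regularity and from degree theory [12, 14]. We know of no earlier necessary and sufficient condition for general $F$.

The condition that we need allows the selection in (L1) to depend on the size of the next change in $y$.

(L0) $A$ has a *graded selection* around $(y_0,x_0)$. This means that there are a constant $\kappa>0$, a number $b>0$, and set-valued maps $S_r$, $0<r\le b$, such that $S_r(y)\subset A(y)$ for all $y$, $x_0\in S_r(y_0)$, and
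$$x\in S_r(y),\quad d(y,y')\le r\quad\Longrightarrow\quad S_{r/2}(y')\cap B_{\kappa r}(x)\ne\emptyset. \tag{1}$$

Families of sets indexed by a scale are the basic tool of Pták's induction theorem [21]; see [18] for their use in regularity theory. Condition (1) can also be read as a winning strategy in a game of the type introduced by Schmidt [24].

A graded selection remains one if we decrease $b$ and retain in $\operatorname{graph}S_r$ only the pairs satisfying
$$d(y,y_0)\le 2(b-r),\qquad \rho(x,x_0)\le 2\kappa(b-r). \tag{2}$$
Thus (L0) is a local property. If $S$ is a pseudo-Lipschitz selection with constant $\lambda<\kappa$ and $b$ is small, the same truncation of $S_r=S$ is a graded selection. Hence (L1) implies (L0). An example at the end of the paper shows that the reverse implication fails.

Our first result adds (L0) to the list in [9].

**Theorem 1** (inverse mapping). *Let $X$ be a complete metric space and $Y$ a linear space with an invariant metric. Let $F$ be a set-valued map from $X$ to $Y$ whose graph contains $(x_0,y_0)$ and is closed in a neighborhood of this point. Let $f:X\to Y$ be strictly stationary at $x_0$. Then $F^{-1}$ has property (L0) around $(y_0,x_0)$ if and only if $(f+F)^{-1}$ has property (L0) around $(y_0+f(x_0),x_0)$.*

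For the converse, let $X=\mathbf R^n$ with the maximum norm $|\cdot|$, let $Y$ be a normed space, and place the reference point at the origin. For a set $I$, let $X_I$ and $Y_I$ be the spaces of bounded families indexed by $I$, with the supremum norm, and put
$$F_I(x)=\{y\in Y_I: y_i\in F(x_i)\text{ for all }i\in I\}.$$
A function $g:X_I\to Y_I$ defines the coupled system
$$g_i(x)\in F(x_i),\qquad i\in I. \tag{3}$$
We call $x$ a *$\delta$-solution* if every pair $(x_i,g_i(x))$ is within distance $\delta$ of $\operatorname{graph}F$, where $X\times Y$ carries the maximum of the two norms.

For $I=\{1,\dots,N\}$, consider the following task: given an $\varepsilon$-Lipschitz function $g$ with $\|g(0)\|\le r$, find a $\delta$-solution with $\|x\|\le\gamma r$. Let $\operatorname{cost}_N(\varepsilon,\gamma,r,\delta)$ be the least number of evaluations of $g$ with which a deterministic algorithm can do this for every such $g$. The cost is infinite if no such algorithm exists. The algorithm knows $F$, and no other computation is counted.

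The main result of the paper is

**Theorem 2** (converse). *Let $F$ be a set-valued map with closed graph from $\mathbf R^n$ to a normed space $Y$, and let $0\in F(0)$. The following are equivalent.*

- (i) *$F^{-1}$ has property (L0) around $(0,0)$.*
- (ii) *For every $f:X_{\mathbf N}\to Y_{\mathbf N}$ that is strictly stationary at $0$ with $f(0)=0$, there is $\gamma>0$ such that, for all $y$ near $0$, the inclusion $y\in f(x)+F_{\mathbf N}(x)$ has a solution with $\|x\|\le\gamma\|y\|$.*
- (iii) *There are $\varepsilon,\gamma,b>0$ such that $\operatorname{cost}_N(\varepsilon,\gamma,r,\delta)\le\lceil\log_2(r/\delta)\rceil$ for all $N$ and all $0<\delta<r\le b$.*
- (iv) *There are $\varepsilon,\gamma,b>0$ such that, whenever $0<\delta<r\le b$ and $\alpha>0$, we have $\operatorname{cost}_N(\varepsilon,\gamma,r,\delta)\le\exp(N^\alpha)$ for infinitely many $N$.*

In particular, the list (L0)–(L4) cannot be extended by a still weaker property of the same kind. Suppose that a property passes from $F$ to $F_{\mathbf N}$, is preserved by strictly stationary perturbations, and yields solvability with a linear estimate. Then it implies (L0) for the maps in Theorem 2.

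We give $[0,1]^J$ the supremum metric, and call $z$ a *$c$-fixed point* of $\Gamma:[0,1]^J\to[0,1]^J$ if $\|\Gamma(z)-z\|\le c$. The necessity of (L0) rests on the following lemma.

**Lemma 1** (reduction). *Let $L\ge1$ and $0<c\le1$. There is a constant $C=C(n,L,c)$ with the following property. Let $F$ be as in Theorem 2, and suppose that $F^{-1}$ has no graded selection with constant $\kappa$ around $(0,0)$. Then, for every $b>0$, there are numbers $0<\delta<r\le b$ and an integer $D\ge1$ such that each nonempty set $J$ and each $L$-Lipschitz map $\Gamma:[0,1]^J\to[0,1]^J$ determine a function $g:X_I\to Y_I$, where $I=J^D$, and sets $Z(x)\subset[0,1]^J$ satisfying:*

- (a) *$g$ is $(C/\kappa)$-Lipschitz, and $\|g(x)\|\le r$ for all $x$;*
- (b) *if $x$ is a $\delta$-solution of (3) with $\|x\|\le\kappa r/24$, then $Z(x)$ contains a $c$-fixed point of $\Gamma$;*
- (c) *if $2\le|J|<\infty$, then $g(x)$, $Z(x)$, and the values of $\Gamma$ on $Z(x)$ can be computed from $x$ with at most $|I|$ evaluations of $\Gamma$.*

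When (L0) fails, there is a strategy that reads finer and finer approximations of a point $x$ and responds with smaller and smaller changes of $y$, ending with $y\notin F(x)$. The difficulty is to carry out this strategy by a Lipschitz function, since rounding is discontinuous. The next lemma shows that, among many coordinates, one can be rounded safely at all the required scales. Its constants do not depend on the number $K$ of scales.

**Lemma 2** (rounding). *Let $L\ge1$ and $0<c\le1$. Let $Q$ be the least power of $2$ with $Q\ge4(1+L)/c$, and put $\theta=Q^{-n}$. Let $K\ge1$, $\tau_0>0$, and $\tau_j=\theta^j\tau_0$. There are lattices $\Lambda_1,\dots,\Lambda_K\subset\mathbf R^n$ such that each nonempty set $J$ and each $L$-Lipschitz map $\Gamma:[0,1]^J\to[0,1]^J$ determine, with $I=J^{nK}$, functions*
$$U_i^j:X_I\to[0,4],\qquad q_i^j:\{U_i^j>0\}\to\Lambda_j\qquad(i\in I,\ 1\le j\le K)$$
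*and sets $Z(x)\subset[0,1]^J$ satisfying:*

- (a) *$U_i^j$ is $(2/\tau_{j+1})$-Lipschitz, and $U_i^{j+1}(x)>0$ implies $U_i^j(x)>1$;*
- (b) *$q_i^j$ is locally constant, and $|x_i-q_i^j(x)|\le\tau_j$;*
- (c) *if $Z(x)$ contains no $c$-fixed point of $\Gamma$, then $U_i^K(x)=4$ for some $i$;*
- (d) *if $2\le|J|<\infty$, then all $U_i^j(x)$ and $q_i^j(x)$, the set $Z(x)$, and the values of $\Gamma$ on $Z(x)$ can be computed from $x$ with at most $|I|$ evaluations of $\Gamma$.*

We first derive the theorems and then prove the lemmas.

*Proof of Theorem 1.* The graph of $f+F$ is also locally closed, and $-f$ is strictly stationary. It therefore suffices to prove one implication.

Let $(S_r)_{0<r\le b}$ be a graded selection of $F^{-1}$ with constant $\kappa$. By (2), we may assume that the graphs of all $S_r$ lie in a product of closed balls $B_a(y_0)\times B_a(x_0)$ in which $\operatorname{graph}F^{-1}$ is closed. We may also assume that $f$ is $1/(4\kappa)$-Lipschitz on $B_a(x_0)$.

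Call a pair $(v,x)$ *$r$-admissible* if $x\in S_r(y)$ for some $y$ with $d(v-f(x),y)\le r/2$. Let $(v,x)$ be such a pair, and let $d(v,v')\le r/2$. Then $y'=v'-f(x)$ satisfies $d(y,y')\le r$, so (1) gives $x'\in S_{r/2}(y')$ with $\rho(x,x')\le\kappa r$. Since
$$d(v'-f(x'),y')=d(f(x),f(x'))\le r/4,$$
the pair $(v',x')$ is $(r/2)$-admissible.

Repeating this step with $v$ fixed produces a Cauchy sequence. Its limit $\xi$ satisfies $\rho(x,\xi)\le2\kappa r$, and the corresponding points of $Y$ converge to $v-f(\xi)$. By closedness, $\xi\in(f+F)^{-1}(v)$.

Define $\widetilde S_{r/2}(v)$ to be the set of all $\xi\in(f+F)^{-1}(v)$ such that $\rho(x,\xi)\le2\kappa r$ for some $r$-admissible pair $(v,x)$. Then $x_0\in\widetilde S_{r/2}(y_0+f(x_0))$. If $\xi\in\widetilde S_{r/2}(v)$ and $d(v,v')\le r/2$, the preceding two paragraphs give $\xi'\in\widetilde S_{r/4}(v')$ with
$$\rho(\xi,\xi')\le2\kappa r+\kappa r+\kappa r=8\kappa\,(r/2).$$
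So $\widetilde S$ is a graded selection of $(f+F)^{-1}$ with constant $8\kappa$. ∎

*Proof of Theorem 2.* Assume (i), and let $(S_r)_{0<r\le b}$ be a graded selection with constant $\kappa$. Applied coordinatewise, it is a graded selection of $F_I^{-1}$ for every $I$. The graph of $F_I$ is closed, so Theorem 1 shows that $(f+F_{\mathbf N})^{-1}$ has property (L0). Applying (1) at the origin with $r=\|y\|$ gives (ii).

To prove (iii), let $g$ be $1/(2\kappa)$-Lipschitz with $\|g(0)\|\le r\le b$, and put $r_k=2^{-k}r$. Starting from $x^0=0$ and $y^0=0$, choose
$$y^{k+1}=g(x^k),\qquad x_i^{k+1}\in S_{r_{k+1}}(y_i^{k+1})\cap B_{\kappa r_k}(x_i^k). \tag{4}$$
By (1), this is possible as long as $\|y^{k+1}-y^k\|\le r_k$. That inequality holds for $k=0$, and it persists because
$$\|g(x^{k+1})-g(x^k)\|\le\frac{\kappa r_k}{2\kappa}=r_{k+1}.$$
Thus $x^k$ is an $r_k$-solution with $\|x^k\|\le2\kappa r$, obtained with $k$ evaluations. This proves (iii), which clearly implies (iv). We also note that the iterates converge to an exact solution of (3).

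For the rest of the proof, suppose that (i) fails. Then Lemma 1 applies for every $\kappa$.

To disprove (iv), we use the lower bound of Hirsch, Papadimitriou, and Vavasis [16] in the following form (see also [3]). There are absolute constants $L\ge1$ and $0<c\le1$ such that, for all large $M$, a deterministic algorithm that finds a $c$-fixed point of every $L$-Lipschitz self-map of $[0,1]^M$ needs at least $2^{cM}$ evaluations in the worst case.

Given $\varepsilon,\gamma,b$, take $\kappa=\max\{C/\varepsilon,24\gamma\}$, and obtain $r,\delta,D$ from Lemma 1. For large $N$, put $M=\lfloor N^{1/D}\rfloor$ and $J=\{1,\dots,M\}$. Regard $J^D$ as a subset of $\{1,\dots,N\}$, and extend the function $g$ of the lemma by zero components, ignoring the additional variables.

By Lemma 1(c), an algorithm for (3) can be run on $g$ at the price of $N$ evaluations of $\Gamma$ for each evaluation of $g$. By Lemma 1(b), another $N$ evaluations extract a $c$-fixed point from its output. Hence
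$$N\bigl(\operatorname{cost}_N(\varepsilon,\gamma,r,\delta)+1\bigr)\ge2^{c\lfloor N^{1/D}\rfloor}.$$
The cost therefore exceeds $\exp(N^{1/(2D)})$ for all large $N$, and (iv) fails.

To disprove (ii), we need a Lipschitz map without approximate fixed points. Such maps exist on noncompact convex sets by the work of Benyamini, Lin, and Sternfeld [4, 20], and on $[0,1]^{\mathbf N}$ one can be written down. Let $\pi(t)=\min\{1,\max\{0,t\}\}$ and $\bar z=\limsup_k z_k$, and set
$$\Gamma_1(z)=\pi(7-8\bar z),\qquad \Gamma_{k+1}(z)=\pi(8z_k-3).$$
This map is $8$-Lipschitz. Suppose that $z$ is a $\frac18$-fixed point. If $z_k\le\frac38$, all later terms are at most $\frac18$. If $z_k\ge\frac12$, all later terms are at least $\frac78$. Now $\bar z\le\frac12$ would give $z_1\ge\frac78$ and hence $\bar z\ge\frac78$. On the other hand, $\bar z>\frac12$ would give $\bar z\ge\frac78$, then $z_1\le\frac18$, and hence $\bar z\le\frac18$. Both cases are impossible.

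Apply Lemma 1 to this map with larger and larger $\kappa$. For each integer $\nu\ge1$ we obtain a countably infinite set $I_\nu$, numbers $0<\delta_\nu<r_\nu\le1/\nu$, and a $(1/\nu)$-Lipschitz function $g^\nu$ bounded by $r_\nu$, for which (3) has no $\delta_\nu$-solution of norm at most $\nu r_\nu$.

Let $\sigma_\nu$ replace each scalar component $t$ of its argument by $\operatorname{sign}(t)\max\{|t|-\delta_\nu,0\}$. The function $\tilde g^\nu=g^\nu\circ\sigma_\nu$ is $(1/\nu)$-Lipschitz, equals $g^\nu(0)$ on $B_{\delta_\nu}(0)$, and differs from $g^\nu$ by at most $\delta_\nu$. Thus the system defined by $\tilde g^\nu$ has no exact solution of norm at most $\nu r_\nu$.

Identify $\mathbf N$ with the disjoint union of the sets $I_\nu$, and define
$$f(x)|_{I_\nu}=g^\nu(0)-\tilde g^\nu(x|_{I_\nu}).$$
Then $f(0)=0$. Any finite number of these blocks vanish near the origin, and the Lipschitz constants of the blocks tend to zero. Hence $f$ is strictly stationary at $0$.

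Let $y^\nu$ equal $g^\nu(0)$ on $I_\nu$ and zero elsewhere. Then $\|y^\nu\|\le r_\nu\to0$. Every solution of $y^\nu\in f(x)+F_{\mathbf N}(x)$ restricts to a solution of the system defined by $\tilde g^\nu$, so it satisfies
$$\|x\|>\nu r_\nu\ge\nu\|y^\nu\|.$$
Therefore (ii) fails. ∎

*Remark.* The proof is quantitative. A graded selection with constant $\kappa$ handles all couplings with Lipschitz constant $1/(2\kappa)$. If there is none, a coupling with constant $C/\kappa$ violates the estimate $\|x\|\le\kappa\|g(0)\|/24$, where $C$ depends only on $n$. Since Babichenko [3] extended the quoted fixed point lower bound to randomized algorithms, the same reduction applies to algorithms that succeed with probability at least $1/2$. The proof uses both the supremum norm and the finite dimension of $X$. We make no claim for $\ell_p$ norms with $p<\infty$.

Before proving Lemma 1, we construct the largest family satisfying (1), in the manner of the viability kernel algorithm [2]. Let $A=F^{-1}$ with $F$ as in Theorem 2, and fix $\kappa$. For $r>0$, put $W_{r,0}=A$ and
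$$W_{r,k+1}(y)=\bigl\{x\in A(y):\operatorname{dist}\bigl(x,W_{r/2,k}(y+v)\bigr)\le\kappa r\text{ whenever }\|v\|\le r\bigr\}.$$
By induction, these maps decrease with $k$ and have closed graphs. For the second assertion, fix $v$, take nearest points along a convergent sequence of pairs $(y,x)$, and pass to a convergent subsequence in $\mathbf R^n$.

Put $W_r^\kappa(y)=\bigcap_kW_{r,k}(y)$. By compactness of closed balls in $\mathbf R^n$, the family $W_r^\kappa$ satisfies (1). Conversely, induction on $k$ shows that any family of submaps of $A$ satisfying (1) for $0<r\le b$ is contained in it.

*Proof of Lemma 1.* Let $\theta$ be as in Lemma 2, and write $\theta=2^{-\ell}$. By hypothesis, $0\notin W_{2r_0}^\kappa(0)$ for some $0<r_0\le b/6$. Since the maps $W_{r,k}$ decrease with $k$, there are an integer $K\ge1$ and a point $y^0$ such that
$$\|y^0\|\le2r_0,\qquad \operatorname{dist}\bigl(0,W_{r_0,K\ell}(y^0)\bigr)>\kappa r_0. \tag{5}$$
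Put
$$r_j=\theta^jr_0,\qquad \tau_j=\kappa r_j/4,\qquad r=6r_0,\qquad D=nK,$$
and let $\Lambda_1,\dots,\Lambda_K$ be the lattices of Lemma 2.

We begin by constructing the strategy. If $0<a\le\kappa t/2$ and $\operatorname{dist}(q,W_{t,k+1}(y))>a$, then there is $y'$ with
$$\|y'-y\|\le t,\qquad \operatorname{dist}\bigl(q,W_{t/2,k}(y')\bigr)>a. \tag{6}$$
Indeed, if $\operatorname{dist}(q,A(y))>a$, take $y'=y$. Otherwise choose $x\in A(y)$ with $|x-q|\le a$. Then $x\notin W_{t,k+1}(y)$, so some $y'\in B_t(y)$ satisfies $\operatorname{dist}(x,W_{t/2,k}(y'))>\kappa t\ge2a$. This gives (6).

Call $(q^0,\dots,q^j)$, $0\le j\le K$, a *chain* if
$$q^0=0,\qquad q^l\in\Lambda_l,\qquad |q^l-q^{l-1}|\le\kappa r_{l-1}/2\quad(1\le l\le j).$$
There are finitely many chains. We assign to each chain a point $y^j=y(q^0,\dots,q^j)$ so that
$$\operatorname{dist}\bigl(q^j,W_{r_j,(K-j)\ell}(y^j)\bigr)>\kappa r_j \tag{7}$$
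and, for $j\ge1$,
$$\|y^j-y^{j-1}\|\le2r_{j-1}, \tag{8}$$
where $y^{j-1}$ is the point assigned to $(q^0,\dots,q^{j-1})$.

For $j=0$, use (5). If $y^{j-1}$ has been chosen, then
$$\operatorname{dist}\bigl(q^j,W_{r_{j-1},(K-j+1)\ell}(y^{j-1})\bigr)>\kappa r_{j-1}/2\ge\kappa r_j.$$
Apply (6) $\ell$ times, with $q=q^j$, $a=\kappa r_j$, and $t=r_{j-1},r_{j-1}/2,\dots,2r_j$. The resulting point $y^j$ satisfies (7) and (8).

For $j=K$, inequality (7) shows that the compact set $B_{\tau_K}(q^K)\times\{y^K\}$ misses the closed set $\operatorname{graph}F$. Choose $\delta\in(0,r)$ smaller than the distance from $\operatorname{graph}F$ to each of these finitely many sets. None of the choices made so far involves $J$ or $\Gamma$.

Now let $J$ and $\Gamma$ be given, and take $U_i^j$, $q_i^j$, and $Z$ from Lemma 2. If $U_i^j(x)>0$, the points $q_i^1(x),\dots,q_i^j(x)$ are all defined. If, preceded by $0$, they form a chain, let $v_i^j(x)$ be the increment $y^j-y^{j-1}$ of that chain. In every other case put $v_i^j(x)=0$. Define
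$$g_i(x)=y^0+\sum_{j=1}^K\min\{1,U_i^j(x)\}\,v_i^j(x). \tag{9}$$
By (5) and (8), $\|g(x)\|\le2r_0+4r_0=r$. Assertion (c) follows from Lemma 2(d).

Each term of the sum in (9) is Lipschitz with constant
$$\mu=2r_{j-1}\cdot\frac{2}{\tau_{j+1}}=\frac{16}{\kappa\theta^2}.$$
To see this, consider a segment in $X_I$. If $U_i^j>0$ throughout the segment, then $v_i^j$ is constant on it, and the estimate follows from Lemma 2(a). Otherwise split the segment at a zero of $U_i^j$, and bound the term at each endpoint by $\mu$ times the distance to that zero.

The constants of the different terms do not accumulate. Fix $x$ and $i$, and let $j$ be the first index with $U_i^j(x)\le1$. If there is no such index, $g_i$ is constant near $x$. Otherwise the terms before the $j$th are constant near $x$. Moreover, if $j<K$, then $U_i^{j+1}(x)=0$. Hence $U_i^{j+1}<1$ near $x$, and all terms after the $(j+1)$st vanish there. At most two terms therefore vary near $x$. So $g_i$ is locally, and hence globally, $2\mu$-Lipschitz. This proves (a) with $C=32/\theta^2$.

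Finally, suppose that $\|x\|\le\kappa r/24=\tau_0$ and that $Z(x)$ contains no $c$-fixed point. Lemma 2 gives an index $i$ with $U_i^j(x)>1$ for all $j$. With $q_i^0(x)=0$, we have
$$|q_i^j(x)-q_i^{j-1}(x)|\le\tau_j+\tau_{j-1}\le\kappa r_{j-1}/2,$$
so these points form a chain. The sum (9) telescopes to $g_i(x)=y^K$, while $x_i\in B_{\tau_K}(q_i^K(x))$. By the choice of $\delta$, the point $x$ is not a $\delta$-solution. This proves (b). ∎

*Proof of Lemma 2.* Put $D=nK$. The construction has $D$ stages. At stage $s=(j-1)n+a$, where $1\le a\le n$, we round the $a$th component $x_{i,a}$ of $x_i$ at the scale
$$t_s=\tfrac12\tau_1Q^{1-s}.$$
Note that $2t_s\le\tau_j$ and $t_{jn+1}=\tau_{j+1}/2$. The idea is to let $\Gamma$ position the discontinuities of the rounding. If all indices that survived the earlier stages were near a discontinuity, we would have an approximate fixed point.

Start with $u_i^0=4$, and suppose that the functions $u_i^{s-1}:X_I\to[0,4]$ have been defined. Put
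$$h_i^s=\operatorname{dist}(x_{i,a}/t_s,\,6\mathbf Z)-1\in[-1,2].$$
For $e\in J$ and $p\in J^{D-s}$, let $I(e,p)$ be the set of all $i\in J^D$ with $(i_s,\dots,i_D)=(e,p)$. With $\pi$ the projection onto $[0,1]$, define $z^{s,p}\in[0,1]^J$ by
$$z_e^{s,p}=\pi\Bigl(\sup_{i\in I(e,p)}\min\{h_i^s,\ u_i^{s-1}-2\}\Bigr). \tag{10}$$
For $i\in I(e,p)$, set
$$w_i^s=\Gamma_e(z^{s,p}),\qquad u_i^s=4\min\Bigl\{1,\ (u_i^{s-1}-1)_+,\ \frac{|h_i^s-w_i^s|}{c}\Bigr\}. \tag{11}$$
Let $U_i^j=u_i^{jn}$, and let $Z(x)$ consist of all the points $z^{s,p}(x)$.

Suppose that every $u_i^{s-1}$ is $(1/t_s)$-Lipschitz, as is the case for $s=1$. Then so are $h_i^s$ and $z^{s,p}$, and $w_i^s$ is $(L/t_s)$-Lipschitz. By (11), the Lipschitz constant of $u_i^s$ is at most
$$\frac{4(1+L)}{c\,t_s}\le\frac1{t_{s+1}}.$$
Also, $u_i^s>0$ implies $u_i^{s-1}>1$. This proves (a).

On the open set $\{u_i^s>0\}$ we have $h_i^s\ne w_i^s$. If $h_i^s<w_i^s\le1$, there is a unique point of $6t_s\mathbf Z$ at distance less than $2t_s$ from $x_{i,a}$. If $h_i^s>w_i^s\ge0$, there is a unique such point of $3t_s+6t_s\mathbf Z$. The point so selected is a locally constant function of $x$. On $\{U_i^j>0\}$, let $q_i^j$ be the vector of the points selected at stages $(j-1)n+1,\dots,jn$. Then (b) holds with
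$$\Lambda_j=\prod_{a=1}^n3t_{(j-1)n+a}\mathbf Z.$$

To prove (c), suppose that $Z(x)$ contains no $c$-fixed point. We show by induction on $s$ that, for every $p\in J^{D-s}$, some index $i$ with $(i_{s+1},\dots,i_D)=p$ has $u_i^s(x)=4$. This is clear for $s=0$. For $s\ge1$, choose $e$ such that $w=\Gamma_e(z^{s,p})$ satisfies $|z_e^{s,p}-w|>c$.

If $z_e^{s,p}>w+c$, the supremum in (10) exceeds $w+c>0$. Hence some $i\in I(e,p)$ has $h_i^s>w+c$ and $u_i^{s-1}>2$.

If $z_e^{s,p}<w-c$, then $z_e^{s,p}<1$, so the supremum is less than $w-c$. The induction hypothesis provides $i\in I(e,p)$ with $u_i^{s-1}=4$. For this index the minimum in (10) equals $h_i^s$, so $h_i^s<w-c$.

In both cases (11) gives $u_i^s=4$. This completes the induction, and the case $s=D$ is (c).

The construction evaluates $\Gamma$ once for each pair $(s,p)$. If $2\le|J|<\infty$, the number of these pairs is $\sum_{s=1}^D|J|^{D-s}\le|I|$, which proves (d). ∎

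We turn to consequences of the theorems. The first concerns inclusions imposed pointwise in time.

**Corollary 1.** *If $Y=\mathbf R^m$, the conditions of Theorem 2 are also equivalent to the following. For every $f:L^\infty([0,1];\mathbf R^n)\to L^\infty([0,1];\mathbf R^m)$ that is strictly stationary at $0$ with $f(0)=0$, there is $\gamma>0$ such that*
$$y(t)\in f(x)(t)+F(x(t))\quad\text{for almost every }t$$
*has a solution with $\|x\|_\infty\le\gamma\|y\|_\infty$ whenever $\|y\|_\infty$ is small.*

*Proof.* Assume (L0). The maps $W_r^\kappa$ have closed graphs. By the measurable selection theorem [23, Chapter 14], they define pointwise a graded selection for the inverse of the superposition map associated with $F$. That map has closed graph in $L^\infty\times L^\infty$, so Theorem 1 applies.

Conversely, divide $[0,1]$, up to a null set, into intervals $\Delta_i$, $i\in\mathbf N$, of positive length. Let $E$ send a bounded sequence to the corresponding step function. Choose a nonzero multiplicative linear functional on each $L^\infty(\Delta_i)$, and apply it to the components of $x|_{\Delta_i}$ to define $(Rx)_i$. Then $R$ is linear and nonexpansive, and $(Rx)_i$ belongs to the essential range of $x|_{\Delta_i}$.

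Let $f$ be as in Theorem 2(ii). The function $E\circ f\circ R$ is strictly stationary at $0$. If $x$ solves the pointwise inclusion with this coupling and left side $Ey$, then $x(t)$ lies in the closed set $F^{-1}(y_i-f_i(Rx))$ almost everywhere on $\Delta_i$. Hence $y\in f(Rx)+F_{\mathbf N}(Rx)$, and (ii) follows. ∎

When the inverse has convex values, solvability forces one of the properties in [9].

**Corollary 2.** *Let $F$ be as in Theorem 2. Suppose that, for some $a>0$, the sets $F^{-1}(y)\cap B_a(0)$ are convex for all $y$ near $0$. Then the conditions of Theorem 2 are equivalent to (L3) for $F^{-1}$. If these sets contain at most one point each, the conditions are equivalent to (L4).*

*Proof.* It suffices to derive (L3) from a graded selection $(S_r)_{0<r\le b}$ with constant $\kappa$. Put $p=2^n+1$ and $r_k=2^{-k}b$. Let $\Sigma\subset B_{b/p}(0)$ contain $0$ and have at most $p$ points.

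Say that two points of $\Sigma$ belong to the same class of level $k$ if they can be joined in $\Sigma$ by steps of length at most $r_k/p$. These classes have diameter at most $r_k$ and form nested partitions. There is one class at level $0$, and at some level all classes are singletons.

In each class $P$ choose a point $y_P$, taking $0$ when possible. By (1), we can choose successively $x_P\in S_{r_k}(y_P)$ for the classes of level $k$, so that $|x_{P'}-x_P|\le\kappa r_k$ whenever $P'\subset P$ has level $k+1$. We take $x_P=0$ if $0\in P$. The singleton classes define a selection $s$ on $\Sigma$ with $s(0)=0$. If $k$ is the last level at which $y$ and $y'$ are in the same class, then
$$|s(y)-s(y')|\le4\kappa r_k\le8\kappa p\,\|y-y'\|.$$

Put $\lambda=8\kappa p$ and $\Psi(y)=F^{-1}(y)\cap B_{\lambda\|y\|}(0)$. Near $0$, the map $\Psi$ has nonempty compact convex values in $\mathbf R^n$, and its restriction to any set of at most $2^n$ points has a $\lambda$-Lipschitz selection. The finiteness theorem of Fefferman and Shvartsman [13] states that every map on a metric space with these two properties has a Lipschitz selection. Since $\Psi(0)=\{0\}$, this proves (L3). ∎

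For polyhedral maps with finite fibers, the situation is quite different: stable solvability of one inclusion already suffices. An existence result obtained from degree theory for such a map therefore extends to $\ell_\infty$ and $L^\infty$, with no compactness assumption on the coupling.

**Corollary 3.** *Let the graph of $F$ be a finite union of convex polyhedra in $\mathbf R^n\times\mathbf R^m$. Suppose that $0\in F(0)$ and that every set $F^{-1}(y)$ is finite. Then the conditions of Theorem 2 hold if and only if there are $\varepsilon,\gamma,b>0$ such that, for each $\varepsilon$-Lipschitz function $g:\mathbf R^n\to\mathbf R^m$ with $\|g(0)\|\le b$, the single inclusion $g(x)\in F(x)$ has a solution with $|x|\le\gamma\|g(0)\|$.*

*Proof.* Necessity follows from the convergence of (4). For sufficiency, give $\mathbf R^m$ the Euclidean norm.

Let $\mathcal K$ be the class of finite unions of convex polyhedral cones in $\mathbf R^n\times\mathbf R^m$, each of which projects injectively to $\mathbf R^m$. On such a set, $|x|$ is bounded by a multiple of $\|y\|$. Near any of its points, $\operatorname{graph}F$ coincides with a translate of its tangent cone, which belongs to $\mathcal K$. The same is true of each member of $\mathcal K$.

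Call $G\in\mathcal K$ *stable* if, for some $\varepsilon>0$, it meets the graph of every $\varepsilon$-Lipschitz function. Replacing $g$ by $tg(\cdot/t)$ with small $t$ shows that the tangent cone to $\operatorname{graph}F$ at the origin is stable. It therefore suffices to prove (L0) when $\operatorname{graph}F$ is a stable cone $G$.

Let $E$ be the largest linear subspace with $G+E=G$, and let $E'$ be its projection to $\mathbf R^m$. Since $E\subset G$, this projection is injective. We use downward induction on $\dim E$. If $\dim E=m$, then $E$ provides a linear selection. Assume from now on that $\dim E<m$.

Fix $y\notin E'$. By stability, $F^{-1}(y)=\{x^1,\dots,x^p\}$ is nonempty. Let $G_l$ be the tangent cone to $G$ at $(x^l,y)$. We claim that some $G_l$ is stable.

Choose $a>0$ so that the balls $B_{2a}(x^l)$ are disjoint and $G$ coincides with $(x^l,y)+G_l$ on $B_a(x^l)\times B_a(y)$. If no $G_l$ is stable, then for each $\eta>0$ there are $\eta$-Lipschitz functions $g_l$ whose graphs miss $G_l$. By scaling, we may assume that $\|g_l(0)\|\le\eta a$. The function
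$$g(x)=y+\sum_{l=1}^p\pi\bigl(2-|x-x^l|/a\bigr)\,g_l(x-x^l)$$
is $4\eta$-Lipschitz and stays within $3\eta a$ of $y$. Since $F^{-1}$ is locally bounded and has closed graph, for small $\eta$ any solution of $g(x)\in F(x)$ must lie in some $B_a(x^l)$. The choice of $g_l$ excludes this, contradicting the stability of $G$. The claim follows.

Each $G_l$ is invariant under translations by $E+\mathbf R(x^l,y)$. The induction hypothesis thus shows that every $y\notin E'$ has a preimage around which $F^{-1}$ has property (L0).

It remains to assemble these local selections. The maximality of $W^\kappa$ shows that it increases with $\kappa$, is invariant under translations by $E$, and satisfies
$$W_{tr}^\kappa(ty)=tW_r^\kappa(y)\quad(t>0),\qquad W_r^\kappa(y)\subset W_{tr}^{\kappa/t}(y)\quad(0<t\le1). \tag{12}$$
By (1), (12), and compactness of the unit sphere of $(E')^\perp$, there are $\kappa>0$ and $0<\beta\le1$ such that $W_\beta^\kappa(y)\ne\emptyset$ at every point of that sphere.

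Let $t(y)=\operatorname{dist}(y,E')$. Let $H$ be the linear map that vanishes on $(E')^\perp$ and satisfies $(Hy,y)\in E$ for $y\in E'$. By scaling and translation, there are a selection $\xi$ of $F^{-1}$ and a constant $C_1$ such that
$$|\xi(y)-Hy|\le C_1t(y),\qquad \xi(y)\in W_{\beta t(y)}^\kappa(y)\quad\text{if }t(y)>0.$$
Let $S_r(y)$ be $W_r^{4\kappa}(y)$, with the point $\xi(y)$ added when $\beta t(y)\le r$. Then $0\in S_r(0)$, and (1) needs checking only at the added points.

If $\beta t(y)\le r$ and $\|y'-y\|\le r$, then $\beta t(y')\le2r$ and
$$|\xi(y')-\xi(y)|\le(\|H\|+3C_1/\beta)\,r.$$
Furthermore, $\xi(y')\in S_{r/2}(y')$. This holds by definition if $\beta t(y')\le r/2$, and by (12) otherwise. Hence $S$ is a graded selection. ∎

We close with the variational inequality
$$y\in F(x):=\phi(x)+N_\Omega(x), \tag{13}$$
where $\Omega\subset\mathbf R^n$ is closed and convex, $N_\Omega$ is its normal cone map, $\phi:\mathbf R^n\to\mathbf R^n$ is continuous and strictly differentiable at $0$, and $0\in F(0)$. Following Robinson [22], (13) is *strongly regular* if the inverse of
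$$T(x)=\phi(0)+\nabla\phi(0)x+N_\Omega(x)$$
has property (L4) around $(0,0)$. By [9, Corollary 6], this is equivalent to local existence, uniqueness, and Lipschitz continuity of the solution. For polyhedral $\Omega$ it is also equivalent to (L2) [11]. In the monotone case, it turns out to be necessary already for the solvability of coupled systems with a linear estimate.

**Corollary 4.** *For the map $F$ in (13), the following statements hold.*

- (a) *If $\langle\nabla\phi(0)v,v\rangle\ge0$ for all $v$, the conditions of Theorem 2 hold if and only if (13) is strongly regular.*
- (b) *If $\Omega=\mathbf R_+^n$, $\phi(0)=0$, and $\nabla\phi(0)$ is strictly copositive with all principal minors nonzero, the conditions of Theorem 2 hold.*

*Proof.* By Theorem 1, we may replace $F$ by $T$.

In case (a), $T$ is maximal monotone, so $T^{-1}$ has convex values. By Corollary 2, (L0) yields a Lipschitz selection $s$ of $T^{-1}$ near $0$. If $y$ is near $0$ and $x\in T^{-1}(y)$, monotonicity gives $\langle s(y+tv)-x,v\rangle\ge0$ for every $v$ and all small $t>0$. Letting $t\to0$ gives $x=s(y)$. Thus (L4) holds. The reverse implication is clear.

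In case (b), write $M=\nabla\phi(0)$. Since its principal minors are nonzero, a point of $T^{-1}(y)$ is determined by its support. Hence $T^{-1}(y)$ is finite.

Choose $\mu>0$ with $\langle Mx,x\rangle\ge2\mu\|x\|_2^2$ on $\mathbf R_+^n$. If $g$ is $\mu$-Lipschitz in the Euclidean norm, then
$$\langle Mx-g(x),x\rangle\ge\mu\|x\|_2^2-\|g(0)\|_2\|x\|_2\qquad(x\in\mathbf R_+^n).$$
The existence theorem for coercive variational inequalities [12, §2.2] gives a solution of $g(x)\in T(x)$. The left side vanishes at that solution, so $\|x\|_2\le\|g(0)\|_2/\mu$. Corollary 3 now applies. ∎

Both sides of the alternative appear in the complementarity problem
$$F(x)=\begin{pmatrix}1&t\\ t&1\end{pmatrix}x+N_{\mathbf R_+^2}(x),\qquad t\ge0.$$
For $t<1$ it is strongly regular.

For $t>1$, Corollary 4(b) gives (L0), but (L1) fails. To see this, fix a small $s>0$ and consider $y=(s,\sigma)$. The point $(s,0)$ is the only solution at $\sigma=0$, and it forms a locally unique branch for $0\le\sigma<ts$. A closed-valued pseudo-Lipschitz selection must therefore contain it for all $\sigma\in[0,ts]$. For $\sigma>ts$, however, the only solution is $(0,\sigma)$, which contradicts the pseudo-Lipschitz estimate. Thus none of (L1)–(L4) holds, and yet (4) solves sufficiently weakly coupled systems of every size.

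For $t=1$, the set $F^{-1}(s,s)$ is a nontrivial segment for each $s>0$, so (L0) fails by Corollary 4(a). Here $F^{-1}$ has nonempty compact convex values, and $|x|\le|y|$ whenever $x\in F^{-1}(y)$. By Kakutani's theorem, every finite system (3) with an $\varepsilon$-Lipschitz coupling, $\varepsilon<1$, has a solution with $\|x\|\le\|g(0)\|/(1-\varepsilon)$. Nevertheless, for every $\varepsilon>0$, the worst-case cost of approximating these solutions grows faster than any power of $N$, and some infinite system with an $\varepsilon$-Lipschitz coupling has no solution at all.
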